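# Oriented Matroids Classify Fat-Tailed Regression Posteriors up to Bi-Lipschitz Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A bi-Lipschitz normalizing flow inherits its tails from its base distribution, which has motivated variational families built on products of Student-t laws. We determine what the base must encode when the target is the posterior of a linear regression in dimension $d\ge2$, with Student-t noise of known scale and a flat or independent Student-t prior. Two such posteriors are related by a bi-Lipschitz map if and only if their designs have isomorphic oriented matroids, weighted by the noise exponents. This condition is necessary even for matching tail exponents, and it is sufficient for matching the densities exactly. When the design has more than $d$ distinct directions, no bi-Lipschitz flow of a product or elliptical base comes within a constant factor of the posterior. We construct an explicit base from which some bi-Lipschitz flow is exact. It does not depend on the responses, and it can be sampled and evaluated using polynomially many linear programs. The results concern all bi-Lipschitz maps, rather than a particular architecture or training method.

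## 1 Introduction

Flow-based variational inference approximates a posterior $\pi$ by the pushforward $f_*\mu$ of a tractable base $\mu$ under a learned bijection $f$. Often $f$ and $f^{-1}$ are Lipschitz. The Jacobian is then bounded above and below, so

$$(f_*\mu)(f(x))\asymp\mu(x), \tag{1}$$

where $\asymp$ denotes equality up to constant factors, almost everywhere. The base therefore constrains the tails of the approximation. Jaini et al. [19] responded with tail-adaptive flows (TAF), which have a Student-t base. Liang, Hodgkinson and Mahoney [22] introduced a direction-dependent tail parameter and anisotropic tail-adaptive flows (ATAF), with base $\prod_i\text{StudentT}(\nu_i)$.

A main motivation in [22] is robust modeling, in which Gaussian noise is replaced by fat-tailed noise. This leaves a basic question: *what must a base have in common with a robust posterior for a flow to carry one to the other?*

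We answer it for robust linear regression with known noise scales. Each observation creates a ridge in the posterior, along the hyperplane where that observation is fitted well. A bi-Lipschitz map can bend these ridges, but it cannot remove them or change the pattern in which they cross at infinity. That pattern is the oriented matroid of the design. We prove the following.

- **Classification.** The weighted oriented matroid is a complete invariant for exact bi-Lipschitz transport (Theorem 1).
- **Failure of existing bases.** With more than $d$ ridge directions, no product or elliptical base gives a density within a constant factor of the posterior. For ATAF the discrepancy grows polynomially (Theorem 5).
- **An exact base.** A random flag of cones and $d$ Pareto variables define a tractable base from which the posterior can be reached exactly (Theorem 11).

The main analytic step is a global transport theorem for densities with intersecting fat-tailed ridges (Theorem 8).

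## 2 Background: flows and robust regression posteriors

Throughout, $d\ge2$ and $\langle x\rangle=1+|x|$. We identify measures with their densities. For a ball $B$, the ball $KB$ has the same center and $K$ times the radius. A *flow* is any map satisfying the following assumption.

**Assumption 1:** $f:\mathbb R^d\to\mathbb R^d$ is a bijection, and $f,f^{-1}$ are $L$-Lipschitz for some finite $L$.

Let $y_i=a_i\cdot x+s_i\varepsilon_i$ for $i\le N$, with independent $\varepsilon_i\sim\text{StudentT}(\nu_i)$ and known $s_i,\nu_i>0$. Suppose the rows $a_i$ are nonzero and span $\mathbb R^d$. Under a flat prior, the posterior is

$$\pi(x)\propto\prod_{i=1}^N\Big(1+\frac{(y_i-a_i\cdot x)^2}{\nu_is_i^2}\Big)^{-(\nu_i+1)/2}. \tag{2}$$

Independent Student-t priors on the coefficients add $d$ further rows, which we count as part of the design.

**Definition 2.1** (Regular densities). A *weighted arrangement* $\mathcal A$ consists of distinct hyperplanes $H_k=\ker\ell_k$, $k\le n$, with unit linear forms $\ell_k$ and weights $w_k>1$. It is *essential* if $\bigcap_kH_k=\{0\}$. Put

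$$\mathcal H=\bigcup_kH_k,\qquad \omega(x)=\prod_k\langle\ell_k(x)\rangle^{-w_k},\qquad \|v\|_x=\sum_k\frac{|\ell_k(v)|}{\langle\ell_k(x)\rangle}.$$

For essential $\mathcal A$, a locally Lipschitz function $\rho$ is *$\mathcal A$-regular* if $\rho\asymp\omega$ and $|\partial_v\log\rho(x)|\le C\|v\|_x$ for all $v$ and almost all $x$.

The posterior (2) is regular. Its hyperplanes are the distinct $a_i^\perp$, and $w_k$ is the sum of $\nu_i+1$ over the rows normal to $H_k$. The responses and scales affect only the constants.

**Definition 2.2** (Weighted oriented matroid). The *oriented matroid* of $\mathcal A$ is the set of sign vectors $\{(\operatorname{sgn}\ell_k(x))_{k\le n}:x\in\mathbb R^d\}$; see [5]. Two weighted arrangements are *isomorphic* if, after relabeling the forms of one and changing some of their signs, they have the same sign vectors and the same weights.

**Definition 2.3** (Exponent error). For positive densities $q$ and $\pi$, let

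$$\Delta(q,\pi)=\operatorname*{ess\,limsup}_{|x|\to\infty}\frac{|\log q(x)-\log\pi(x)|}{\log|x|}.$$

Thus $\Delta=0$ asks for the right power-law exponent however $x$ tends to infinity, whether or not along a ray.

## 3 Tail behavior of flows between ridge densities

### 3.1 A complete invariant

**Theorem 1** (Classification). *Let $\pi,\pi'$ be probability densities on $\mathbb R^d$ that are regular for essential weighted arrangements $\mathcal A,\mathcal A'$. The following are equivalent.*

*(a) Some flow satisfies $f_*\pi=\pi'$.*

*(b) Some flow satisfies $\Delta(f_*\pi,\pi')=0$.*

*(c) $\mathcal A$ and $\mathcal A'$ are isomorphic.*

Clearly (a) implies (b). We prove here that (b) implies (c), and we complete the proof in Section 4.

The *chambers* of $\mathcal A$ are the components of $\mathbb R^d\setminus\mathcal H$. Our first lemma rests on the known fact that their adjacency graph determines the oriented matroid [4].

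**Lemma 2.** *If a flow $h$ satisfies $h(\mathcal H)=\mathcal H'$, then $n=n'$. After relabeling and sign changes, $\operatorname{sgn}\ell_k'(h(x))=\operatorname{sgn}\ell_k(x)$ for all $x$ and $k$.*

*Proof.* The map $h$ is a bijection on chambers. Call two chambers adjacent if exactly one hyperplane separates them. Equivalently, their closures meet in a set of Hausdorff dimension $d-1$, so $h$ preserves adjacency.

The graph distance between two chambers is the number of hyperplanes separating them, because a generic segment crosses these one at a time. Every $H_k$ separates some adjacent chambers $A_1,A_2$. The chambers closer to $A_1$ than to $A_2$ are exactly those on the same side of $H_k$ as $A_1$. Taking closures, $h$ maps the two closed half-spaces of $H_k$ onto those of a hyperplane of $\mathcal A'$. The same holds for $h^{-1}$. □

Given a flow $f$, Arzelà–Ascoli provides a sequence $R\to\infty$ along which $f(Rx)/R$ and $f^{-1}(Rx)/R$ converge locally uniformly. The limits are a flow $f_\infty$ and its inverse. Write $w(x)=\sum_{k:\,x\in H_k}w_k$, and define $w'$ likewise for $\mathcal A'$.

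**Lemma 3.** *For $\pi,\pi'$ as in Theorem 1, any flow $f$ and all $x$,*

$$|w(x)-w'(f_\infty(x))|\le2\Delta(f_*\pi,\pi').$$

*Proof.* Let $V=-\log\omega$, $V'=-\log\omega'$ and $\epsilon>\Delta(f_*\pi,\pi')$. By (1) and continuity,

$$|V'(f(z))-V(z)|\le\epsilon\log\langle z\rangle+C\qquad\text{for all }z.$$

For any sufficiently small fixed $\delta>0$, the oscillation of $V$ on $B(Rx,R\delta)$ is $w(x)\log R+O(1)$. Indeed, the terms with $\ell_k(x)\ne0$ have bounded oscillation. The other terms vanish at $Rx$, are at most $w_k\log R+O(1)$ on the ball, and all attain this size at $Rx'$ for a fixed $x'\in B(x,\delta)\setminus\mathcal H$.

For large $R$ in our sequence, $f(B(Rx,R\delta))$ lies between the balls about $Rf_\infty(x)$ of radii $R\delta/(2L)$ and $2LR\delta$. The oscillation of $V'$ on this image is therefore $w'(f_\infty(x))\log R+O(1)$. The two oscillations differ by at most $2\epsilon\log R+O(1)$. □

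*Proof that (b) implies (c).* Lemma 3 gives $w=w'\circ f_\infty$. Hence $f_\infty(\mathcal H)=\mathcal H'$, and Lemma 2 identifies the sign vectors. Evaluating at a point that lies only on $H_k$ gives $w_k=w_k'$. □

### 3.2 Failure of product and elliptical bases

If the densities agree up to constants, the obstruction extends beyond power laws and also constrains the map.

**Definition 3.1** (Long-tailed ridges). A continuous $U:\mathbb R\to\mathbb R$ is a *long-tailed potential* if $U(t)\to\infty$ as $|t|\to\infty$ and

$$\sup_{r>0}\ \limsup_{|t|\to\infty}\ \operatorname{osc}_{[t-r,t+r]}U<\infty.$$

A *long-tailed ridge density* is a density $\pi\asymp e^{-V}$ with $V=\sum_{k\le n}U_k\circ\ell_k$. Here the $U_k$ are long-tailed potentials, and the hyperplanes $\ker\ell_k$ are distinct with intersection $\{0\}$.

Regular densities are examples. So are the densities with $U_k(t)=|t|^p$ and $0<p<1$.

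**Theorem 4** (Rigidity). *Let $\pi,\pi'$ be long-tailed ridge densities, and let $f$ be a flow with constant $L$ such that $f_*\pi\asymp\pi'$. After relabeling and sign changes, the two oriented matroids coincide. Moreover, for some $C$ and all $x,k$,*

$$L^{-1}\ell_k(x)_\pm-C\le\ell_k'(f(x))_\pm\le L\,\ell_k(x)_\pm+C, \tag{3}$$

*where $t_\pm=\max(\pm t,0)$.*

In regression terms, the flow preserves the size of each residual separately, even when other residuals are far larger.

*Proof.* There is a constant $\beta$ for which $V$ has the following two properties, and likewise $V'$.

- (P1) For every $r$, $\operatorname{osc}_{B(x,r)}V\le\beta$ once $\operatorname{dist}(x,\mathcal H)$ is large enough.
- (P2) $\inf_{x\in\mathcal H}\operatorname{osc}_{B(x,r)}V\to\infty$ as $r\to\infty$.

Property (P1) is immediate from the definition. If (P2) fails, there are $x_m\in\mathcal H$ with $\operatorname{osc}_{B(x_m,m)}V$ bounded. Along a subsequence, $\ell_k(x_m)\to c_k\in\mathbb R$ for $k$ in a nonempty set $I$, and $|\ell_k(x_m)|\to\infty$ for $k\notin I$. Letting $m\to\infty$ in $V(x_m+v)-V(x_m)$ shows that $\sum_{k\in I}U_k(c_k+\ell_k(v))$ is bounded uniformly in $v$. This is false as $v\to\infty$ along a ray not contained in $\mathcal H$.

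By (1) and continuity, $|V'\circ f-V|\le D$ for some $D$. Choose $r$ so that the infimum in (P2) exceeds $\beta+2D$. For $x\in\mathcal H$ we get $\operatorname{osc}_{B(f(x),Lr)}V'>\beta$. By (P1), $f(\mathcal H)$ lies within some distance $C_0$ of $\mathcal H'$. By symmetry we may also take $f^{-1}(\mathcal H')$ to lie within $C_0$ of $\mathcal H$. Thus $f_\infty(\mathcal H)=\mathcal H'$, and Lemma 2 applies to $f_\infty$.

For a chamber $A$, the set $A^\circ=\{x\in A:\operatorname{dist}(x,\mathcal H)>C_0\}$ is convex and contains a translate of $\overline A$. Its image under $f$ misses $\mathcal H'$, so it lies in one chamber. That chamber is $f_\infty(A)$, since $Rx\in A^\circ$ for $x\in A$ and large $R$. Hence $f(\overline A)$ lies within bounded distance of $f_\infty(A)$, and the corresponding statement holds for $f^{-1}$.

Taking unions of chambers, $f(\{\pm\ell_k\le0\})$ and $\{\pm\ell_k'\le0\}$ are at finite Hausdorff distance. Since $\ell_k(x)_\pm=\operatorname{dist}(x,\{\pm\ell_k\le0\})$, this gives (3). □

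**Theorem 5** (Product and elliptical bases). *Let $\pi$ be a long-tailed ridge density with $n$ hyperplanes.*

*(i) No elliptical density $q$ and flow $f$ satisfy $f_*q\asymp\pi$.*

*(ii) If a product density $q$ and a flow $f$ satisfy $f_*q\asymp\pi$, then $q$ is a long-tailed ridge density for the coordinate hyperplanes, and $n=d$.*

*(iii) If $n>d$, then for each $L$ the total variation distance from $f_*q$ to $\pi$ is bounded away from zero over all product densities $q$ and all flows with constant $L$.*

*(iv) If $\pi$ is regular and $n>d$, then $\Delta(f_*q,\pi)\ge\frac12\min_kw_k$ for every flow $f$ and every product $q$ of Student-t densities.*

Parts (i)–(iii) make no assumption on the radial law or the marginals of $q$.

*Proof.* (i) Absorb an affine map into $f$, so that $q$ is radial. If $f_*q\asymp\pi$, rotations change $V\circ f$ by at most a constant $D$. Choose $x_m\to\infty$ on a ray in $\mathcal H$, and $x_m'$ on a ray not contained in $\mathcal H$, with $|f^{-1}(x_m)|=|f^{-1}(x_m')|$. For each $r$ and large $m$, (P1) gives

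$$\operatorname{osc}_{B(x_m,r)}V\le\operatorname{osc}_{B(x_m',L^2r)}V+2D\le\beta+2D.$$

This contradicts (P2).

(ii) We have $\prod_jq_j(y_j)\asymp e^{-V(f(y))}$. By Fubini, restriction to a suitable line parallel to the $j$th axis gives $q_j\asymp e^{-U_j'}$, where $U_j'$ is continuous and tends to infinity at both ends. Thus $|\sum_jU_j'(y_j)-V(f(y))|\le D$ everywhere, for some $D$.

Suppose $U_j'$ is not long-tailed. After reflecting if necessary, there are $r$ and $t_m\to+\infty$ with $\operatorname{osc}_{[t_m-r,t_m+r]}U_j'>\beta+2D$. By (P1), all the sets $f(\{y_j=t_m\})$ lie within a common distance $C_0$ of $\mathcal H$.

Define $A^\circ$ as in the previous proof. Each connected set $f^{-1}(A^\circ)$ misses every hyperplane $\{y_j=t_m\}$, so $y_j$ is bounded above on it. But there are finitely many chambers, and every point of $\mathbb R^d$ is within a fixed distance of one of these sets. This is a contradiction. Theorem 4 now gives $n=d$.

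(iii) Suppose the distance tends to zero along $(f_m,q_m)$. Translating $q_m$, we may assume $f_m(0)=0$. A subsequence of $f_m^{-1}$ converges locally uniformly to a flow $h$, and then $q_m\to h_*\pi$ weakly. A weak limit of products is a product, contradicting (ii).

(iv) The density $q$ is regular for the coordinate hyperplanes. If $2\Delta<\min_kw_k$, Lemma 3 shows that $f_\infty$ maps each open orthant into a chamber of $\pi$. The union of these images is dense, so there are at most $2^d$ chambers. However, $d$ independent hyperplanes already give $2^d$ chambers, and any further hyperplane splits at least one. □

**Remark 6.** Among the potentials $U_k=|t|^p$, the obstruction holds exactly when $p<1$. For $p\ge1$, the function $V^{1/p}$ is a norm. The radial map $x\mapsto xV(x)^{1/p}/\|x\|_p$ is then a flow. For every design, it carries $e^{-V}$ to a density comparable to the product $\prod_je^{-|y_j|^p}$.

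### 3.3 Tail parameters for flags of faces

To construct flows we need coordinates adapted to the ridges. Let $\mathcal A$ be essential. This subsection also applies in dimension one.

A *face* is the closure of a set of points with a given sign vector. Fix a vector $b_F$ in the relative interior of each nonzero face $F$. A *flag* is a chain $\sigma=(F_1\subset\dots\subset F_d)$ with $\dim F_j=j$, and we put $F_0=\{0\}$.

The simplicial cones $C_\sigma$ generated by $b_{F_1},\dots,b_{F_d}$ form the barycentric subdivision of the arrangement. Thus every $x$ is uniquely $\sum_Ft_F(x)b_F$, where $t_F\ge0$ and the faces with $t_F(x)>0$ form a chain. The functions $t_F$ are continuous and piecewise linear. On $C_\sigma$ write

$$t_j=t_{F_j},\qquad r_j=t_j+\dots+t_d,\qquad r_{d+1}=0,$$

so that $C_\sigma=\{r_1\ge\dots\ge r_d\ge0\}$.

Say that $k$ has *level* $j$ in $\sigma$ if $F_{j-1}\subset H_k$ and $F_j\not\subset H_k$. Every level occurs, because $F_{j-1}$ and $F_j$ have different sign vectors. Hence the total weight $W_j$ at level $j$ exceeds one.

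If $k$ has level $j$, then $\ell_k=\sum_{i\ge j}\ell_k(b_{F_i})t_i$, with nonzero coefficients of one sign. So $|\ell_k|\asymp r_j$ on $C_\sigma$, and for $x\in C_\sigma$,

$$\omega(x)\asymp\omega_\sigma(x):=\prod_j(1+r_j(x))^{-W_j},\qquad \|v\|_x\asymp\sum_j\frac{|r_j(v)|}{1+r_j(x)}. \tag{4}$$

Here $r_j(v)$ denotes the linear extension from $C_\sigma$. For the second comparison, a form of level $j$ is a combination of $r_j,\dots,r_d$. By triangularity, $r_j$ is in turn a combination of forms of level at least $j$. Both bounds now follow from $r_i(x)\le r_j(x)$ for $i\ge j$.

**Definition 3.2.** The *tail parameter of a face* is

$$\alpha(F)=\sum_{k:\,F\not\subset H_k}w_k-\dim F.$$

Along a flag, $\alpha(F_j)=\sum_{i\le j}(W_i-1)>0$. By (4), a regular density gives mass of order $R^{-\alpha(F_j)}$ to $C_\sigma\cap\{r_j>R\}$ for $R\ge1$.

**Lemma 7** (Weighted Poincaré inequality). *There are $C$ and $K_*\ge2$, depending only on $\mathcal A$, such that for $1\le R\le\infty$ and $\phi\in C_c^\infty$,*

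$$\inf_{c\in\mathbb R}\int_{B(0,R)}|\phi-c|\,\omega\le C\int_{B(0,K_*R)}|\nabla\phi|\,\langle x\rangle\,\omega.$$

*Proof.* Let $D_S=\{r_1\le S\}$. These sets are dilates of a bi-Lipschitz image of a ball, and $r_1\asymp|x|$. Let $c$ be the Lebesgue average of $\phi$ on $D_1$. It suffices to prove the inequality with both integrals over $D_S$, uniformly in $1\le S<\infty$.

Put $\gamma=\min_kw_k-1$, $\tau=\gamma/(2d)$, $S_0=e^{1/\tau}$ and $\theta(r)=\min\{1,\tau\log(1+r)\}$. On $C_\sigma$ consider the vector field

$$Z=\sum_j(1+r_j)\,\theta(r_j)\,\partial_{r_j}.$$

It is tangent to the walls $r_j=r_{j+1}$, including $r_d=0$. It points outward on $r_1=S$, and $|Z|\le C\langle x\rangle$. Also

$$-\frac{\operatorname{div}(\omega_\sigma Z)}{\omega_\sigma}\ge\sum_j\big[(W_j-1)\theta(r_j)-\tau\big]\ge\frac\gamma2-\gamma\,\mathbf 1_{\{r_1\le S_0\}}.$$

Multiply by $|\phi-c|\,\omega_\sigma$ and integrate by parts on $C_\sigma\cap D_S$. The boundary term is nonpositive. Summing over flags and using (4),

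$$\int_{D_S}|\phi-c|\,\omega\le C\int_{D_S}|\nabla\phi|\langle x\rangle\omega+C\int_{D_{\min(S,S_0)}}|\phi-c|.$$

The ordinary Poincaré inequality bounds the last integral by a multiple of the one before it. □

### 3.4 Exact transport within one arrangement

**Theorem 8** (Exact transport). *If $\mathcal A$ is essential, any two $\mathcal A$-regular probability densities are related by a flow.*

A bounded density ratio alone would not suffice. Even on a square, there are positive continuous functions that are not Jacobians of bi-Lipschitz maps [8, 24]. Here we must also move mass arbitrarily far along ridges of bounded width.

We use induction on the number of independent ridges meeting a ball. The base case is Moser's construction [25]. Put $K_0=2\sqrt d$.

**Lemma 9.** *Let $1\le e\le d$. Suppose $\eta_0,\eta_1:B(0,K_0R)\subset\mathbb R^e\to[M^{-1},M]$ are $(M/R)$-Lipschitz, agree outside $B(0,R)$, and have equal integrals. Put $\eta_s=(1-s)\eta_0+s\eta_1$ for $s\in[0,1]$. There are bijections $T_s$ of $\mathbb R^e$, equal to the identity outside $[-R,R]^e$, such that $T_0=\mathrm{id}$, $(T_s)_*\eta_0=\eta_s$, and*

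$$|T_s^{\pm1}(z)-T_{s'}^{\pm1}(z')|\le C(M,d)\,\big(|z-z'|+R|s-s'|\big).$$

*Proof.* Rescale to $R=1$, and fix a smooth probability density $\zeta$ supported in $[-1,1]$. Put $g_0=\eta_0-\eta_1$ and

$$g_i(z)=\zeta(z_1)\cdots\zeta(z_i)\int g_0\,dz_1\cdots dz_i,\qquad J_i(z)=\int_{-\infty}^{z_i}(g_{i-1}-g_i)\,dz_i.$$

Then $g_e=0$. The field $J$ is Lipschitz, is supported in the cube, and has divergence $g_0$. The uniformly Lipschitz fields $v_s=J/\eta_s$ therefore satisfy $\partial_s\eta_s+\operatorname{div}(\eta_sv_s)=0$.

Let $T_s$ solve $\partial_sT_s=v_s\circ T_s$ with $T_0=\mathrm{id}$. For a bounded Lipschitz velocity field, the continuity equation has a unique solution with given initial measure [2, §8.1]. Hence $(T_s)_*\eta_0=\eta_s$. Grönwall's inequality gives the bounds. □

Now allow $\mathcal A$ to be nonessential or empty. Call a locally Lipschitz $\rho$ *$(M,R)$-regular* on an open set if, almost everywhere on that set,

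$$M^{-1}\omega\le\rho\le M\omega,\qquad|\partial_v\log\rho(x)|\le M\big(\|v\|_x+|v|/R\big). \tag{5}$$

**Proposition 10.** *For every weighted arrangement there are constants $K=K(\mathcal A)$ and $L(\mathcal A,M)$ with the following property. Let $B$ be any ball, of radius $R$. Suppose $\rho_0,\rho_1$ are $(M,R)$-regular on $KB$, agree outside $B$, and have equal integrals over $B$. Then a flow with constant $L(\mathcal A,M)$, equal to the identity outside $KB$, carries $\rho_0$ to $\rho_1$.*

*Proof.* Let $E=\bigcap_kH_k$. We induct on the rank $m=\operatorname{codim}E$. For $m=0$, use Lemma 9.

Let $m\ge1$ and write $x=(z,u)\in E\times E^\perp$. Both $\omega(x)$ and $\|v\|_x$ depend only on components in $E^\perp$. Below, constants $C$ depend only on $\mathcal A$ and $M$, and all dilation factors depend only on $\mathcal A$.

Let $K_1\ge1$ bound $K(\mathcal B)$ for all subarrangements $\mathcal B$ of smaller rank. By compactness, choose $0<\epsilon\le1/(4K_1)$ so that, for every $u\ne0$, the forms satisfying $|\ell_k(u)|\le4K_1\epsilon|u|$ have rank less than $m$.

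*Step 1: small balls.* Suppose $B=B(x,R)$ with $R\le\epsilon\langle u\rangle$. If $|u|\le1$, let $\mathcal B$ be empty. Otherwise let $\mathcal B$ consist of the $H_k$ with $|\ell_k(x)|\le2K_1R$. In both cases $\mathcal B$ has rank less than $m$.

For $H_k\notin\mathcal B$, the function $\langle\ell_k\rangle$ is at least $R$ on $K_1B$ and varies there by a bounded factor. After multiplication by a common constant, $\rho_0$ and $\rho_1$ are therefore $(C,R)$-regular for $\mathcal B$. By induction, the proposition holds for such balls with $K_1$ in place of $K$.

*Step 2: assembling small balls.* Let $\Omega$ be $\mathbb R^d$, or a ball $B(0,R')$ with $R'\ge1$. Suppose $\rho_0,\rho_1$ satisfy (5) on $3\Omega$ with $\langle u\rangle$ in place of $R$. Suppose also that $g=\rho_1-\rho_0$ vanishes outside $\Omega$ and that

$$\Big|\int\phi g\Big|\le C\int_\Omega|\nabla\phi|\,\langle u\rangle\,\omega\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^d). \tag{6}$$

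We claim that a flow with constant $C$, equal to the identity outside $3\Omega$, carries $\rho_0$ to $\rho_1$.

By Hahn–Banach, there is a measurable field $J$ with $|J|\le C\langle u\rangle\omega\mathbf 1_\Omega$ and $\int\phi g=\int\nabla\phi\cdot J$.

Choose balls $B_i=B(x_i,R_i)$ with $R_i=\epsilon\langle u_i\rangle$, maximal subject to the balls $\frac1{20}B_i$ being disjoint. Since $\langle u\rangle$ is 1-Lipschitz, the balls $\frac14B_i$ cover $\mathbb R^d$, and $\langle u\rangle\asymp R_i$ on $K_1B_i$. By volume comparison, each $K_1B_i$ meets a bounded number of the $K_1B_j$.

Take a smooth partition of unity $\phi_i$ supported in $\frac12B_i$. Take smooth cutoffs $0\le\chi_i\le1$ supported in $B_i$ and equal to one on $\frac12B_i$. All their gradients can be bounded by $C/R_i$. Define

$$c_{ij}=\int(\phi_j\nabla\phi_i-\phi_i\nabla\phi_j)\cdot J,\qquad g_i=\phi_ig-\sum_{j:\,c_{ij}\ne0}c_{ij}\,\frac{\chi_i\chi_j\omega}{\int\chi_i\chi_j\omega}.$$

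We have $c_{ij}=-c_{ji}$, $\sum_jc_{ij}=\int\phi_ig$ and $|c_{ij}|\le C\int\chi_i\chi_j\omega$. Consequently $g_i$ is supported in $B_i$, and

$$\sum_ig_i=g,\qquad\int g_i=0,\qquad|g_i|\le C\omega,\qquad|\partial_vg_i|\le C\omega\Big(\|v\|_x+\frac{|v|}{\langle u\rangle}\Big).$$

Moreover, $g_i=0$ unless $B_i$ meets $\Omega$. Keep only the balls that do. For these, $K_1B_i\subset3\Omega$: when $\Omega$ is bounded, $|x_i|\le2R'$ and $K_1R_i\le R'$.

Color the indices with a bounded number of colors so that balls $K_1B_i$ of one color are disjoint. Fix a large integer $S$. For $l=0,\dots,S-1$, pass from $\rho_0+lg/S$ to $\rho_0+(l+1)g/S$ by adding the functions $g_i/S$ one color at a time. By bounded overlap, we can choose $S=S(\mathcal A,M)$ so that every intermediate density is at least $\omega/(2M)$. Every intermediate density is then $(C,R_i)$-regular on $K_1B_i$.

Step 1 realizes the addition of one color by maps supported in disjoint balls. The family of balls is locally finite, so these maps glue to a flow with the same constant. Composing the boundedly many resulting flows proves the claim.

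*Step 3: large balls.* Suppose $R>\epsilon\langle u\rangle$. Then $B$ lies in a ball centered on $E$ of radius $(1+1/\epsilon)R\ge1$. Translating along $E$ and enlarging $K$ and $M$, we may assume $B=B(0,R)$ with $R\ge1$.

If $E=\{0\}$, Lemma 7 gives (6) with $\Omega=B(0,K_*R)$. Since $1/R\le C/\langle u\rangle$ on $3\Omega$, Step 2 applies.

Otherwise we first match the marginals on $E$. Put $\eta_i(z)=\int_{|u|\le R}\rho_i(z,u)\,du$ for $i=0,1$. The weights exceed one, so $\int_{|u|\le R}\omega\,du\asymp1$. Thus Lemma 9 applies to $\eta_0,\eta_1$, with constants independent of $R$. Set

$$s(u)=\min\{1,(2-|u|/R)_+\},\qquad h(z,u)=(T_{s(u)}(z),u).$$

Then $h$ is a flow with constant $C$, equal to the identity outside $Q=\{|z|<K_0R,\ |u|<2R\}$. On $Q$, writing $s=s(u)$,

$$\tilde\rho(z,u):=(h_*\rho_0)(z,u)=\rho_0(T_s^{-1}z,u)\,\frac{\eta_s(z)}{\eta_0(T_s^{-1}z)}.$$

The logarithm of the fraction is bounded and $(C/R)$-Lipschitz. The map $h^{-1}$ is $C$-Lipschitz and preserves $u$. Hence $\tilde\rho$ is $(C,R)$-regular.

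The difference $g=\rho_1-\tilde\rho$ vanishes outside $Q$, and $|g|\le C\omega$. We estimate $\int\phi g$ in two parts.

- On $|u|\le R$ we have $s=1$, so $\int_{|u|\le R}g(z,u)\,du=0$ for every $z$. Apply Lemma 7 in $E^\perp$ and integrate over $|z|<K_0R$.
- For $R<|u|<2R$, the functions $\rho_0$ and $\rho_1$ agree on the slice at $u$, and $h$ preserves that slice. So $\int g(z,u)\,dz=0$. Apply the ordinary Poincaré inequality on $\{|z|<K_0R\}$, where $\omega$ is constant. Its constant is $CR\le C\langle u\rangle$.

Together these give (6) with $\Omega=B(0,(K_0+K_*)R)$. Step 2 carries $\tilde\rho$ to $\rho_1$, and composing with $h$ completes the induction. □

*Proof of Theorem 8.* Here $E=\{0\}$. The difference of the two densities has integral zero and is bounded by $C\omega$ in absolute value. Lemma 7 with $R=\infty$ gives (6) for $\Omega=\mathbb R^d$. Apply Step 2. □

### 3.5 Limitations

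- The flows we construct need not be smooth or belong to a given architecture. We give no useful bound on their Lipschitz constants, which may depend on the responses.
- Unknown noise scales and hierarchical priors are not covered.
- Theorem 5 concerns two-sided relative error, or total variation at fixed $L$. It does not exclude an overdispersed approximation with bounded importance weights, or convergence in total variation as $L\to\infty$.

## 4 Variational inference with flag-adaptive flows

The classification suggests building the faces of the design into the base.

**Definition 4.1.** Let $\mathcal A$ be essential. Let $P$ be a probability law on its flags of the form $P(\sigma)=\prod_{j=1}^d\kappa(F_{j-1},F_j)$, with $\kappa>0$. The *flag base* $\mu_{\mathcal A}$ is sampled as follows.

1. Draw $\sigma\sim P$.
2. Given $\sigma$, draw independent Pareto variables with $\mathbb P(\xi_j>s)=s^{-\alpha(F_j)}$ for $s\ge1$.
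3. Put $r_j=\xi_j\xi_{j+1}\cdots\xi_d-1$ and return $\sum_j(r_j-r_{j+1})b_{F_j}$.

*Flag-adaptive flows* form the variational family $\{f_*\mu_{\mathcal A}:f\text{ a flow}\}$.

**Theorem 11** (Exactness and tractability). *For every flag base $\mu_{\mathcal A}$ and every $\mathcal A$-regular probability density $\pi$, some flow satisfies $f_*\mu_{\mathcal A}=\pi$. One can choose $P$ and the $b_F$ so that sampling $\mu_{\mathcal A}$, or evaluating its density at almost any point, takes a number of linear programs and elementary real operations polynomial in $n$ and $d$. Each program has polynomial size.*

For (2), one base therefore serves all responses and scales. The maximum of the ELBO over this family is attained and equals the log evidence.

*Proof.* Given $\sigma$ and $r_{j+1}$, the variable $1+r_j$ is Pareto with lower endpoint $1+r_{j+1}$. Multiply these conditional densities and use $W_j=\alpha(F_j)-\alpha(F_{j-1})+1$. On $C_\sigma$ this gives

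$$\mu_{\mathcal A}=c_\sigma\,\omega_\sigma,\qquad c_\sigma=\frac{P(\sigma)\prod_j\alpha(F_j)}{|\det(b_{F_1},\dots,b_{F_d})|}=\prod_{j=1}^d\lambda(F_{j-1},F_j), \tag{7}$$

where $\lambda(G,F)=\kappa(G,F)\,\alpha(F)/\operatorname{dist}(b_F,\operatorname{span}G)$.

The $\omega_\sigma$ are restrictions of the single locally Lipschitz function

$$\hat\omega=\prod_k\Big(1+\sum_{F\not\subset H_k}t_F\Big)^{-w_k},$$

which is regular by (4). To apply Theorem 8, we must remove the jumps caused by the constants $c_\sigma$.

*Removing the jumps.* Define

$$\Phi_1(x)=x+\sum_{\dim F=1}\big(\lambda(\{0\},F)-1\big)\,t_F\,b_F,$$

and, for $j\ge2$,

$$\Phi_j(x)=x+\sum_{\substack{G\subset F\\ \dim G=j-1,\ \dim F=j}}\big(\lambda(G,F)-1\big)\min(t_G,t_F)\,(b_G+b_F).$$

These maps are continuous and piecewise linear, with finitely many pieces. On $C_\sigma$ put $\lambda_j=\lambda(F_{j-1},F_j)$. There $\Phi_1$ multiplies $t_1$ by $\lambda_1$. For $j\ge2$, $\Phi_j$ preserves $t_{j-1}-t_j$ and multiplies $\min(t_{j-1},t_j)$ by $\lambda_j$.

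Thus $\Phi_j$ maps $C_\sigma$ onto itself with Jacobian $\lambda_j$. Its inverse has the same form, with $1/\lambda$ in place of $\lambda$, so $\Phi_j$ is a flow. For $\Phi=\Phi_1\circ\dots\circ\Phi_d$, equation (7) gives

$$\Phi_*\mu_{\mathcal A}=\hat\omega\circ\Phi^{-1}.$$

*Regularity.* Each $\Phi_j$ changes every $t_i$, and hence every $r_i$, by a bounded factor. It fixes $r_i$ for $i>j$, adds $\delta$ to $r_j$, and adds $2\delta$ to $r_i$ for $i<j$. On each linear piece, one of the following holds:

- $\delta=(\lambda_j-1)(r_j-r_{j+1})$;
- $\delta=(\lambda_j-1)(r_{j-1}-r_j)$ and $t_{j-1}\le t_j$, so that $r_{j-1}\le2r_j$.

In both cases (4) gives $|\partial_v\delta|/(1+r_j)\le C\|v\|_x$. It follows that $\|D\Phi_j(x)v\|_{\Phi_j(x)}\le C\|v\|_x$. The same holds for $\Phi_j^{-1}$, which has the same form. Therefore $\hat\omega\circ\Phi^{-1}$ is a regular probability density, and Theorem 8 carries it to $\pi$.

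*Computation.* Represent a face by its sign vector. Let $b_F$ be the point that a fixed deterministic solver returns for the following constraints: $\ell_k=0$ at zero signs, $\ell_k\ge1$ at positive signs, and $\ell_k\le-1$ at negative signs.

To draw $F_d$, choose the signs of $\ell_1,\dots,\ell_n$ in order. Toss a fair coin whenever both strict signs are feasible given the earlier choices. Then choose each $F_{j-1}$ uniformly among the facets of $F_j$. These facets are among the sets $F_j\cap H_k$, whose sign vectors and dimensions can be found by linear programming and linear algebra. The number of tosses is determined by $F_d$, and

$$P(\sigma)=2^{-\#\text{tosses}(F_d)}\prod_j\frac1{\#\text{facets}(F_j)}$$

has the required form.

To evaluate (7) at a point $x$ interior to some $C_\sigma$, read off $F_d$ from the signs of $x$. Then $t_d=\min\ell_k(x)/\ell_k(b_{F_d})$, where the minimum is over nonzero denominators. The signs of $x-t_db_{F_d}$ give $F_{d-1}$, and repeating this recovers $\sigma$ and all the $t_j$. □

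*Proof that (c) implies (a) in Theorem 1.* An isomorphism gives a bijection $F\mapsto F'$ of faces that preserves inclusion. It therefore preserves dimension, and it preserves $\alpha$. Choose a flag base for $\mathcal A$, and use the corresponding law of flags for $\mathcal A'$.

The map $\sum_Ft_Fb_F\mapsto\sum_Ft_Fb_{F'}$ is a piecewise linear homeomorphism with finitely many pieces, hence a flow. By Definition 4.1 it carries $\mu_{\mathcal A}$ to $\mu_{\mathcal A'}$. Theorem 11 connects these bases to $\pi$ and $\pi'$. □

## 5 Examples

### 5.1 Simple linear regression

Take rows $(1,z_k)$ with $z_1<z_2<z_3<z_4$, a common $\nu$, and a flat prior. Compare two designs of six observations, with replicate counts $(1,1,2,2)$ and $(1,2,1,2)$.

They have the same hyperplanes and the same multiset of tail parameters $\alpha(F)$. In the first, the two doubled lines bound a common chamber. In the second they do not. By Theorem 1, no flow relates the two posteriors, even at the level of exponents. In contrast, any change of the responses, or of the $z_k$ that keeps their order, can be absorbed exactly by a flow.

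### 5.2 Designs in general position

Take $N>d$ rows, any $d$ of them independent, with a common $\nu$ and a flat prior. Every one-dimensional face lies in exactly $d-1$ hyperplanes, so its tail parameter is $\alpha=(N-d+1)(\nu+1)-1$.

By (4), $\mathbb P(|X|>s)\asymp s^{-\alpha}$ for $s\ge1$. For each $v\ne0$, some one-dimensional face has $v\cdot b_F>0$. Integrating over a unit tube around it gives $\mathbb P(v\cdot X>s)\asymp s^{-\alpha}$. All these posteriors are thus tail-isotropic in the sense of [22], with the same parameter. Nevertheless, Theorem 5 gives $\Delta\ge(\nu+1)/2$ for every bi-Lipschitz ATAF.

For fixed $d\ge3$, they also fall into at least $N^{(d(d-2)+o(1))N}$ different classes. Indeed, $N$ labeled points in general position in $\mathbb R^{d-1}$ have $N^{((d-1)^2+o(1))N}$ order types [1, 15]. The oriented matroid of the rows $(1,z_i)$ determines the order type up to one global sign. Relabeling and sign changes therefore merge at most $2^{N+1}N!$ order types into one class. No single base can be carried exactly to posteriors in two different classes.

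### 5.3 Independent sources

Let $X$ have independent coordinates with long-tailed potentials. Suppose $Y=f(X)$ also has independent coordinates, where $f$ is a flow with constant $L$. Theorems 5(ii) and 4 show that, after a signed permutation of $Y$,

$$L^{-1}(X_i)_\pm-C\le(Y_i)_\pm\le L(X_i)_\pm+C\qquad\text{for every }i.$$

Independence thus identifies each source in this coarse sense, with no assumption on the marginals of $Y$. This may help explain the disentanglement observed with Student-t priors in [23].

## 6 Related Work

**Fat tails in variational inference.** The closest earlier work is [22], together with [19], which it builds on. Later methods adapt marginal tails [21], use non-Lipschitz tail layers [17], combine mixtures with component-wise tail transforms [16], or learn radial profiles [14]. The impossibility results in this line concern tail classes and the indices of norms, marginals or projections. Section 5.2 shows that such indices do not determine whether a flow exists. Densities of the form (2) are classical in Bayesian econometrics, where they are called poly-t densities [12].

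**Lipschitz transport.** Cornish et al. [10] obtain obstructions from the topology of supports, whereas all our densities have full support. Iske and Schönlieb [18] prove $L^1$ universality when Lipschitz constants may grow. Carlier, Figalli and Santambrogio [9] prove Lipschitz estimates for optimal maps between polynomially decaying densities under concavity assumptions. Such densities have convex superlevel sets, which excludes crossing fat-tailed ridges.

Theorem 8 builds on the prescribed Jacobian theory of Moser [25] and Dacorogna–Moser [11]. The link between Poincaré inequalities, divergence equations and decompositions into local mean-zero pieces, used in Step 2, follows the approach of [13].

**Rigidity and combinatorial sampling.** Passing to a rescaled limit is a standard method in quasi-isometric rigidity [20]. Barin-Pacela et al. [3] identify quantized latent factors from axis-aligned discontinuities of a density, and our ridges play a similar role at large scales. Buchholz and Schölkopf [7] obtain approximate identifiability for mixing maps close to local isometries, while Section 5.3 allows any finite distortion. Sampling a flag and then power-law coordinates is related to Hepp sectors and tropical Monte Carlo [6].

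## 7 Discussion

For robust regression with known scales, a base must reproduce both the exponents of the ridges and the way they intersect. For regular densities these data are sufficient, and they can be built into a tractable base.

Two questions remain open. One is whether a suitable base permits Lipschitz constants polynomial in the size and conditioning of the data. The other is whether a similar classification holds with an unknown noise scale, where the ridges widen as the scale grows.
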